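\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bH}{\bar{H}}
\newcommand{\bI}{\bar{I}}
\begin{document}

\title{On the Secrecy Capacity of the $K$-User Symmetric Deterministic Interference Channel with Broadcast Transmitter Cooperation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the binary $K$-user symmetric linear deterministic interference channel in which each transmitter can broadcast $C$ bits per channel use to the other transmitters, and up to $t$ receivers may pool their outputs to learn the remaining messages. The symmetric secrecy capacity is found in closed form, for all link strengths and all $C$, when $t=K-1$ (any $K$) and when $K$ is even (any $t$). For odd $K\geq 5$ and any $t$, it is also found when the cross links are weaker than the direct links, and when $C=0$. The schemes are linear, with zero error and perfect secrecy, while the outer bounds allow arbitrary codes, interactive cooperation and weak secrecy. A central step is an entropy inequality showing that a sum of inputs must reveal information about the messages, unless the users give up signal space at their own receivers.
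\end{abstract}

\section{Introduction}
A wireless receiver hears the signals meant for its neighbors, so interference is both a loss of throughput and a leak of information. Base stations connected by a backhaul can address both problems. They can exchange data and cancel the interference, or they can exchange random bits and mask it. When the backhaul rate is limited, it has to be divided between these uses. With more than two users there are two further effects: the interfering signals can hide one another, and the receivers can collude to undo this protection. This paper quantifies these effects in the symmetric linear deterministic interference channel (SLDIC), which is based on the model of \cite{adt}.

The $2$-user channel with limited transmitter cooperation was studied without secrecy in \cite{wangtse}. Mohapatra and Murthy \cite{mm13} added the secrecy constraints and obtained achievable rates. In \cite{mm16} they derived outer bounds, which meet those rates for some parameters. The $2$-user case without cooperation was settled by Geng, Tandon and Jafar \cite{gtj} and by Chen \cite{chen}. Li and Chen \cite{lichen} found how much common randomness removes the secrecy penalty in the generalized degrees of freedom of the $2$-user symmetric Gaussian channel. For $K$ users without cooperation, the symmetric channel was treated without secrecy in \cite{jv}, and achievable secrecy rates were given in \cite{heyener}. For time-varying gains, $\frac{K-2}{2K-2}$ secure degrees of freedom per user were achieved in \cite{koyluoglu}. The optimum for generic gains is $\frac{K-1}{2K-1}$ \cite{xu}, but this does not cover equal cross gains. The secrecy capacity of the $K$-user SLDIC does not appear to have been determined before, even without cooperation.

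Here, the achievable rates of \cite{mm13} are replaced by capacity theorems for $K$ users and coalitions of up to $t$ receivers. Each transmitter has one cooperative link of rate $C$, heard by all the other transmitters; for $K=2$ this is the model of \cite{mm13}. Let $m$ and $n$ be the strengths of the direct and cross links, and $\alpha\triangleq n/m$. The main results are:
\begin{enumerate}
\item For $t=K-1$, the symmetric secrecy capacity is found for all $K$, $m$, $n$ and $C$. When $\alpha>1$, it depends on the parity of $K$.
\item For every $t$, including non-colluding receivers ($t=1$), it is found for all $m$, $n$ and $C$ when $K$ is even. For odd $K$, it is found when $\alpha\leq1$ or $C=0$, apart from an explicit range with $(K,t)=(3,1)$.
\item The outer bound that follows from the method of \cite{xu} is shown to be loose at $C=0$ whenever $K\geq3$ and $n>0$. Lemma~\ref{lem:sum} gives a stronger bound.
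\end{enumerate}
The cases left open are listed in Sec.~\ref{sec:remarks}.

Notation: Signals are added modulo $2$, and $(x)^+\triangleq\max\{x,0\}$. The top $k$ levels of a signal $X$ are denoted by $X^{[k]}$. For a set $\cT$ of users, $X_{\cT}\triangleq(X_i)_{i\in\cT}$.

\section{System Model}
Let $K\geq2$ and $q\triangleq\max\{m,n\}$, where $m,n$ are nonnegative integers ($\alpha=\infty$ if $m=0$). The inputs and outputs belong to $\F_2^q$, and
\begin{align}
\mathbf{y}_i=\D^{q-m}\mathbf{x}_i+\sum_{j\neq i}\D^{q-n}\mathbf{x}_j,\qquad i=1,\ldots,K, \label{eq:model}
\end{align}
where $\D$ is the $q\times q$ downshift matrix. Transmitter $i$ has a uniform message $W_i$ of rate $R$ and private randomness $\Theta_i$, and all of these are independent. It also has a noiseless link of rate $C\geq0$, which is heard by every other transmitter and by no receiver. The links are used on a fixed schedule. Each cooperative bit and each channel input of transmitter $i$ is a function of $W_i$, $\Theta_i$ and the cooperative bits sent earlier.

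Fix $1\leq t\leq K-1$, and let $X_i$ and $Y_i$ be the input and output blocks of length $N$. The rate $R$ is achievable if, as $N\to\infty$, each receiver $i$ decodes $W_i$ from $Y_i$ with vanishing error probability and
\begin{align}
I(W_{\cT^c};Y_{\cT})=o(N)\quad\text{for every coalition $\cT$ with }|\cT|\leq t. \label{eq:secrecy}
\end{align}
The supremum of the achievable rates is the symmetric secrecy capacity $C_S$. Secrecy is \emph{perfect} if the left side of \eqref{eq:secrecy} is zero.

When $m=n$, all outputs coincide and $C_S=0$. In the sequel $m\neq n$, and
\begin{align*}
d\triangleq|m-n|,\quad p\triangleq(m-n)^+,\quad \nu\triangleq(n-d)^+,\quad \omega\triangleq(n-2d)^+,\quad \kappa\triangleq K-t,\quad \Gamma\triangleq KC.
\end{align*}
Thus $q=n+p$, where $p$ counts the input levels that reach no unintended receiver. The number of users outside a largest coalition is $\kappa$, and $\Gamma$ is the total rate of cooperation.

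\section{Secrecy Capacity}
Let $\chi=1$ if $t=1$ or $\kappa=1$, and $\chi=0$ otherwise. Define
\begin{gather*}
F_1\triangleq n,\qquad F_2\triangleq\frac{(K-1)n+\Gamma}{2K-1},\qquad F_3\triangleq\frac n2+\frac{\Gamma-n/2}{\max\{\kappa,3\}},\\
F_4\triangleq\frac{(K-1)\nu+\omega+\Gamma}{K},\qquad F_5\triangleq\frac{(\kappa-1)\nu+\chi\omega+\Gamma}{\kappa}.
\end{gather*}

\begin{theorem}\label{th:main}
Let $m\neq n$, and suppose that (a) $K$ is even, or (b) $\alpha<1$, or (c) $C=0$ and $t\leq K-2$. Exclude the range
\begin{align}
(K,t)=(3,1)\quad\text{with}\quad 2d<n<3d-3C. \label{eq:exception}
\end{align}
Then
\begin{align}
C_S=p+\min\{F_1,F_2,F_3,F_4,F_5\}. \label{eq:main}
\end{align}
\end{theorem}

\begin{theorem}\label{th:odd}
Let $K$ be odd, $\alpha>1$ and $t=K-1$. Then
\begin{align}
C_S=\min\left\{m,\ \frac{n+\Gamma}{3},\ \frac{n+(K-2)m+\Gamma}{2K-1},\ \frac{m+(K-2)\omega+\Gamma}{K}\right\}. \label{eq:odd}
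\end{align}
\end{theorem}

In both theorems, every rate below $C_S$ is achieved with zero error and perfect secrecy. Achievability is proved in Sec.~\ref{sec:ach} and the converse in Sec.~\ref{sec:outer}.

\section{Achievable Schemes}\label{sec:ach}
Only the total number of cooperative bits needs to be counted, since rotating the roles of the users equalizes the loads on the $K$ links. The bits needed for one block are exchanged during the previous block, which meets the causality constraint with a vanishing loss of rate.

\subsection{Building blocks:}
Group the levels by their residue modulo $d$. This splits \eqref{eq:model} into $d$ parallel channels, called \emph{chains}. The \emph{order} $b$ of a chain is the number of its levels among the top $n$. The orders sum to $n$, and each is $\lfloor n/d\rfloor$ or $\lceil n/d\rceil$. A chain has $L=b+1$ levels if $\alpha<1$, and $L=b$ levels if $\alpha>1$.

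Write a signal on a chain as a polynomial in $z$ whose constant term is the top level. Over $k$ channel uses, the signals lie in $M\triangleq(\F_2[z]/(z^L))^k$, and
\begin{align}
y_i=fx_i+g\sum_{j\neq i}x_j,\qquad (f,g)=\begin{cases}(1,z),&\alpha<1,\\ (z,1),&\alpha>1.\end{cases} \label{eq:chain}
\end{align}
A signal sent by all transmitters arrives multiplied by $h\triangleq f+(K-1)g$. If $K$ is even or $\alpha<1$, then $h$ has constant term $1$ and is invertible. Otherwise $h=z$.

The first lemma constructs splitting subspaces. General existence criteria for such subspaces are known \cite{ar}; an explicit choice is given here.

\begin{lemma}\label{lem:split}
Let $k\in\{2,3\}$ and $b\geq k$. There is a set $\cG_b$ of $b$ vectors in $\F_2[z]^k$, containing the unit vectors $e_1,\ldots,e_k$, such that the vectors $z^jv$ with $v\in\cG_b$ and $0\leq j<k$ form an $\F_2$-basis of $(\F_2[z]/(z^b))^k$.
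\end{lemma}
\begin{IEEEproof}
The shifts of the unit vectors span the terms of degree below $k$, which settles $b=k$. For $k<b<2k$, add the following vectors. Their shifts, listed modulo the terms of degree below $k$, span the rest of the space.
\[
\begin{array}{c|c|c}
(k,b)&v&v,\ zv,\ \ldots,\ z^{k-1}v\\ \hline
(2,3)&z^2e_1+ze_2&z^2e_1,\ z^2e_2\\ \hline
(3,4)&z^3e_1+z^2e_2+ze_3&z^3e_1,\ z^3e_2,\ z^3e_3\\ \hline
(3,5)&z^3e_1+ze_3&z^3e_1,\ z^4e_1,\ z^3e_3\\
&z^3e_2+z^2e_3&z^3e_2,\ z^4e_2+z^3e_3,\ z^4e_3
\end{array}
\]
For $b\geq2k$, take $\cG_b=\{e_1,\ldots,e_k\}\cup z^k\cG_{b-k}$.
\end{IEEEproof}

Let $G$ be the $\F_2$-span of $\cG_b$ in $M$, and let $B\triangleq z^bM$. The space $B$ is the bottom level if $\alpha<1$ and is zero if $\alpha>1$; in both cases $gB=0$. By Lemma~\ref{lem:split},
\begin{align}
M=G\oplus zG\oplus\cdots\oplus z^{k-1}G\oplus B,\qquad \dim z^jG=b\quad(0\leq j<k). \label{eq:split}
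\end{align}

A scheme will be called \emph{secure} if, for each admissible coalition $\cT$, the law of $Y_{\cT}$ given all the messages does not depend on $W_{\cT^c}$. This implies perfect secrecy. It is preserved when independent schemes are run on different chains or at different times.

\begin{lemma}\label{lem:mask}
Let $P,J,\Lambda$ be subspaces of $M$, and $U\triangleq fJ+gJ+h\Lambda$. Suppose that $gP\subseteq U$, and that $fu\notin U$ for all nonzero $u\in P$. Let
\[
x_i=u_i+v_i+\lambda,
\]
where $u_i\in P$ is the data, $v_i$ is private and uniform on $J$, and $\lambda$ is uniform on $\Lambda$ and shared using $\dim\Lambda$ cooperative bits. Then each receiver decodes its data, and the scheme is secure for every $t$.
\end{lemma}
\begin{IEEEproof}
Since $y_i\in fu_i+U$, receiver $i$ recovers $u_i$. Fix $i$ and $u\in P$, and write $gu=fa+ga'+hc$ with $a,a'\in J$ and $c\in\Lambda$. Add $u$ to $u_i$, $a$ to each $v_j$ with $j\neq i$, $a'+(K-2)a$ to $v_i$, and $c$ to $\lambda$. The law of the random terms is unchanged. Each $y_j$ with $j\neq i$ changes by $gu+fa+ga'+hc=0$. Hence the joint law of these $K-1$ outputs does not depend on $u_i$. Applying this to each user outside the coalition proves security.
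\end{IEEEproof}

In the schemes below, a \emph{point} is a pair (total cooperative rate, rate per user in excess of $L-b$). The omitted terms $L-b$ sum to $p$ over the chains.

\textit{Scheme 0 (bottom level only):} Sending data in $B$ achieves $(0,0)$.

\textit{Scheme 1 (mutual masking, $b\geq2$):} As in \cite{koyluoglu}, the aligned users share the cost of hiding their sum. Take $k=2$ and $x_i\in G\oplus B$, with data in $B$. The interference lies in $gG$, so receiver $i$ recovers $x_i$ by \eqref{eq:split}. Choose $s$ with $2^s\geq K$ and distinct $\theta_1,\ldots,\theta_K\in\F_{2^s}$. Over $\kappa s$ blocks, the coefficients of one basis vector of $G$ in $x_i$ are identified linearly with a vector $c_i\in\F_{2^s}^{\kappa}$. For each basis vector separately, set
\[
c_i=(0,w_{i,1},\ldots,w_{i,\kappa-1})+\lambda_i(1,\theta_i,\ldots,\theta_i^{\kappa-1}),
\]
where the $w_{i,l}$ are data and $\lambda_i$ is private and uniform. The receiver reads $\lambda_i$ from the first entry and removes it. The users outside a coalition affect its outputs only through the sum of their $c_i$. There are at least $\kappa$ such users, and any $\kappa$ of the Vandermonde vectors are independent. The sum is therefore uniform, whatever the messages and the inputs of the coalition. This achieves $\big(0,(1-\frac1\kappa)\frac b2\big)$.

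\textit{Scheme 2 (jamming, $b\geq3$):} This is a $K$-user form of the aligned jamming in \cite{mm13,gtj,chen}. Take $k=3$ and $\Lambda=0$ in Lemma~\ref{lem:mask}. For $\alpha<1$, let $P=G\oplus B$ and $J=zG$, so that $U=zG\oplus z^2G$. For $\alpha>1$, let $P=zG$ and $J=G$, so that $U=G\oplus zG$ and $fP=z^2G$. The hypotheses follow from \eqref{eq:split}, and $(0,\frac b3)$ is achieved.

\textit{Scheme 3 (shared random bits, $b\geq2$, $h$ invertible):} This extends the $2$-user schemes of \cite{mm13,lichen}, with one mask serving all $K$ users. Take $k=2$, $P=G\oplus B$, $J=0$ and $\Lambda=h^{-1}gG$. Then $U=gG$, and Lemma~\ref{lem:mask} gives $(\frac b2,\frac b2)$.

\textit{Scheme 4 (interference cancelation \cite{wangtse,mm13}, $h$ invertible):} Take $k=1$. Transmitter $i$ has data $u_i\in M$, broadcasts the $b$ bits that describe $gu_i$, and sends $x_i=u_i+h^{-1}g\sum_ju_j$. Then $y_i=(1+z)u_i$, which determines $u_i$ and depends on nothing else. This achieves $(Kb,b)$.

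These points are now summed over the chains and joined by time sharing. Regard each $F_j$ as an affine function of $\Gamma$. An arrow labeled $F_j$ means that both of its end points lie on the graph of $F_j$, so that the rate on that segment is at least the right side of \eqref{eq:main}. For $\Gamma\geq Kn$, Scheme~4 attains $F_1$. At $\Gamma=0$ only Schemes 0--2 are used. They do not need $h$ to be invertible, which covers case (c) of Theorem~\ref{th:main}.

\subsection{Weak and very high interference regimes $(\alpha\leq\frac23$ and $\alpha\geq2)$:}
Here $n\leq2d$ and $\omega=0$. If $n\leq d$, then $\nu=0$, and Schemes 0 and 4 give $(0,0)\xrightarrow{F_4}(Kn,n)$.

If $d<n\leq2d$, there are $\nu$ chains of order $2$ and $2d-n$ chains of order $1$. Start with Scheme~1 on the former and Scheme~0 on the latter. Switch the chains of order $2$ to Scheme~3, then those of order $1$ to Scheme~4, and finally those of order $2$ to Scheme~4. This achieves
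\[
\big(0,(1-\tfrac1\kappa)\nu\big)\xrightarrow{F_5}(\nu,\nu)\xrightarrow{F_4}\big(\nu+K(2d-n),\,d\big)\xrightarrow{F_2}(Kn,n).
\]

\subsection{Moderate and high interference regimes $(\frac23<\alpha<2$, $\alpha\neq1)$:}
Here $n>2d$, so every order is at least $2$. Schemes 3 and 4 give $(\frac n2,\frac n2)\xrightarrow{F_2}(Kn,n)$. It remains to treat $\Gamma\leq\frac n2$.

\textit{Case 1 ($\kappa\geq3$ or $n\geq3d$):} On all chains, start with Scheme~1 if $\kappa\geq3$ and with Scheme~2 otherwise. This achieves
\[
\Big(0,\big(1-\tfrac1{\max\{\kappa,3\}}\big)\tfrac n2\Big)\xrightarrow{F_3}(\tfrac n2,\tfrac n2).
\]

\textit{Case 2 ($\kappa\leq2$ and $2d<n<3d$):} There are $\omega$ chains of order $3$ and $3d-n$ chains of order $2$. Start with Scheme~2 on the former and Scheme~1 on the latter. Switch to Scheme~3, first on the chains of order $2$ and then on the others. This achieves
\[
\big(0,\ \omega+(1-\tfrac1\kappa)(3d-n)\big)\longrightarrow(3d-n,\,d)\xrightarrow{F_3}(\tfrac n2,\tfrac n2).
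\]
The first segment lies on the line $\omega+\Gamma$ if $\kappa=1$, and on the line $(\nu+\Gamma)/2$ if $\kappa=2$. This line is $F_5$ unless $(K,t)=(3,1)$, in which case $\Gamma<3d-n$ is the excluded range \eqref{eq:exception}. This proves achievability in Theorem~\ref{th:main}.

\subsection{Odd number of users with $\alpha>1$:}
Now $h=z$, and Schemes 3 and 4 are unavailable. The following schemes are secure for $t=K-1$.

\textit{Scheme 5 ($b=2$):} One user $i$ has a data bit $w$, and each user $j$ has a private random bit $\lambda_j$. Let $x_i=w+z\lambda_i$, and $x_j=\lambda_j$ for $j\neq i$. The coefficient of $z$ in $y_i$ is $w$. Flipping $w$ and all the $\lambda_j$ changes each of the other outputs by $z+(1+z)+(K-2)=0$, so the scheme is secure. Rotating the active user achieves $(0,\frac1K)$.

\textit{Scheme 6 ($b\geq3$):} Take $k=2$. Let $J$ be spanned by $e_1,e_2$, and $\Lambda$ by the other $b-3$ vectors of $\cG_{b-1}$. Put $P=z(J+\Lambda)$. Multiplication by $z$ identifies $(\F_2[z]/(z^{b-1}))^2$ with $zM$. Lemma~\ref{lem:split} thus gives $M=J\oplus P\oplus zP$, with $\dim P=\dim zP=b-1$. Since $U=J\oplus P$, Lemma~\ref{lem:mask} gives $(\frac{b-3}2,\frac{b-1}2)$.

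\textit{Scheme 7 ($b\geq2$):} User $i$ has a data bit $a_i$, which it keeps, and $b-2$ data bits, which it broadcasts. The latter are the coefficients of a polynomial $w_i$ of degree below $b-2$. Using $K-1$ further cooperative bits, the transmitters share bits $\lambda_1,\ldots,\lambda_K$ that are uniform subject to $\sum_j\lambda_j=0$. They send
\[
x_i=a_i+(1+z)^{-1}\Big(\lambda_i+z^2w_i+z\sum_jw_j\Big).
\]
As $K$ is odd, $\sum_jx_j=\sum_ja_j+z\sum_jw_j$. Therefore
\[
y_i=(1+z)x_i+\sum_jx_j=\Big(\lambda_i+\sum_{j\neq i}a_j\Big)+za_i+z^2w_i .
\]
The data of user $i$ is received cleanly. Any $K-1$ of the $\lambda_j$ are independent and uniform, so the scheme is secure. It achieves $(K(b-1)-1,\,b-1)$.

Denote the four terms in \eqref{eq:odd} by $F'_1,\ldots,F'_4$. If $n<3d$, start with Schemes 0, 5 and 2 on the chains of order $1$, $2$ and $3$, respectively. Switch to Scheme~7, first on the chains of order $2$ and then on those of order $3$. If $n\geq3d$, use Schemes 2, 6 and 7 in turn on all chains. Since $m=n-d$, this achieves
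\begin{align*}
n\leq2d:&\quad (0,\tfrac mK)\xrightarrow{F'_4}\big((K-1)m,\,m\big),\\
2d<n<3d:&\quad \big(0,\ \omega+\tfrac{3d-n}K\big)\xrightarrow{F'_4}\big((K-1)(3d-n),\,d\big)\xrightarrow{F'_3}(Km-d,\,m),\\
n\geq3d:&\quad (0,\tfrac n3)\xrightarrow{F'_2}\big(\tfrac{n-3d}2,\tfrac m2\big)\xrightarrow{F'_3}(Km-d,\,m).
\end{align*}
The last point in each row attains $F'_1$. This proves achievability in Theorem~\ref{th:odd}.

\section{Outer Bounds}\label{sec:outer}
\subsection{Preliminaries:}
Fix a sequence of codes that achieves $R$, and put $R_0\triangleq R-p$. Running $K!$ independent copies of a code, one for each permutation of the users, preserves the rates and the constraints. It also makes all the entropies below invariant under relabeling of the users. This symmetry is assumed from now on.

Let $V$ denote all the cooperative bits. The event $\{V=v\}$ is an intersection of $K$ events, of which the $i$th depends only on $(W_i,\Theta_i)$. Hence, as in \cite{willems}, the pairs $(W_i,X_i)$ are mutually independent given $V$. Let $\bH$ and $\bI$ denote entropy and mutual information \emph{conditioned on $V$ and divided by $N$}. The symbols $\lesssim$ and $\simeq$ hide terms that vanish as $N\to\infty$.

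Let $S_i\triangleq\D^{q-n}X_i$, which is equivalent to $X_i^{[n]}$, and let $Z_i\triangleq\sum_{j\neq i}S_j$. Then $Y_i=\D^{q-m}X_i+Z_i$. Define
\begin{gather*}
r\triangleq\bH(W_i),\qquad \mu\triangleq\tfrac1NI(W_i;V),\qquad \rho\triangleq\tfrac1NH(V|W_1,\ldots,W_K),\\
\sigma\triangleq\bH(S_i),\qquad\zeta\triangleq\bH(Z_i),\qquad\xi\triangleq\bH(Y_i|W_i)-\zeta .
\end{gather*}
The quantity $\xi=\bI(X_i;Y_i|W_i)\geq0$ is the signal space that a user's private randomness takes up at its own receiver. Conditional independence gives
\begin{align}
r-p\simeq R_0-\mu,\qquad K\mu+\rho=\tfrac1NH(V)\leq\Gamma,\qquad\sigma\leq\zeta. \label{eq:budget}
\end{align}
Given $V$, the interference $Z_i$ is independent of $(W_i,X_i)$. By Fano's inequality,
\begin{align}
\bH(W_i|X_i)\leq\bH(W_i|\D^{q-m}X_i)\leq\bH(W_i|Y_i)\simeq0,\qquad \bH(Y_i)\simeq r+\xi+\zeta. \label{eq:fano}
\end{align}
Also, $Nq\geq I(W_i;Y_i)+H(Y_i|W_i,V)$, so that
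\begin{align}
R_0+\xi+\zeta\lesssim n. \label{eq:space}
\end{align}
In particular, $R_0\leq F_1$. Since $\bH(X_i)\leq p+\sigma$, \eqref{eq:fano} gives
\begin{align}
0\leq\bH(X_i|Y_i)=\bH(X_i)+\zeta-\bH(Y_i)\lesssim p+\sigma-r-\xi. \label{eq:resid}
\end{align}

Let $\cT=\{1,\ldots,t\}$, and let $\cO$ be the set of the other $\kappa$ users. A subscript $\Sigma$ denotes a sum over $\cO$; for example, $X_\Sigma=\sum_{i\in\cO}X_i$. By \eqref{eq:secrecy} and Fano's inequality, $I(W_{\cO};Y_{\cT},W_{\cT})=o(N)$. Moreover,
\[
I(W_{\cO};Y_{\cT},W_{\cT}|V)=I(W_{\cO};Y_{\cT}|V,W_{\cT})\leq I(W_{\cO},V;Y_{\cT}|W_{\cT})\leq I(W_{\cO};Y_{\cT}|W_{\cT})+N\rho .
\]
Consequently,
\begin{align}
\bI(W_{\cO};Y_{\cT},W_{\cT})\lesssim\rho. \label{eq:leak}
\end{align}
Next, $Y_j+Y_l=(\mathbf{I}+\D^d)(X_j+X_l)$, and $\mathbf{I}+\D^d$ is invertible. The coalition therefore knows the \emph{pair sums} $X_j+X_l$ for $j,l\in\cT$. If it is also given $X_1$, it finds $X_{\cT}$ and then $S_\Sigma$. By \eqref{eq:resid} and \eqref{eq:leak},
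\begin{align}
\bI(W_{\cO};S_\Sigma)\leq\bI(W_{\cO};Y_{\cT})+\bH(X_1|Y_1)\lesssim\rho+p+\sigma-r-\xi. \label{eq:upper}
\end{align}
A code that satisfies \eqref{eq:secrecy} also satisfies it with $t=1$. Every inequality derived for general $t$ may thus be used with $t=1$ and $\kappa=K-1$.

\subsection{The bound $F_2$:}
This argument adapts that of \cite{xu}. Take $t=1$, so that $S_\Sigma=Z_1$. By \eqref{eq:fano},
\[
\bH(W_{\cO}|Z_1)\lesssim\bH(X_{\cO}|Z_1)\leq(K-1)(p+\sigma)-\zeta .
\]
Add this to \eqref{eq:upper}, and use $\bH(W_{\cO})=(K-1)r$, $\sigma\leq\zeta$ and $\xi\geq0$. The result is $K(r-p)\lesssim\rho+(K-1)\zeta$. By \eqref{eq:budget} and \eqref{eq:space}, $KR_0\leq\Gamma+(K-1)(n-R_0)$, that is, $R_0\leq F_2$.

\subsection{The bound $F_3$:}
For independent random vectors $U_1,U_2,U_3$, data processing gives $I(U_1;U_1+U_2+U_3)\leq I(U_1;U_1+U_2)$. This is the Kaimanovich--Vershik inequality \cite{kv}
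\begin{align}
H(U_1+U_2+U_3)-H(U_2+U_3)\leq H(U_1+U_2)-H(U_2). \label{eq:kv}
\end{align}
The next lemma limits how well the users can hide one another. The idea is to observe their sum through an artificial noise that contains a copy of the interference at every receiver.

\begin{lemma}\label{lem:sum}
$\bI(W_{\cO};X_\Sigma)\gtrsim r-(\kappa-1)\xi-(\zeta-\sigma)$.
\end{lemma}
\begin{IEEEproof}
For $\kappa=1$, this follows from \eqref{eq:fano} and $\sigma\leq\zeta$. Let $\kappa\geq2$, so that $K\geq3$. Given $V$, let $(S'_1,\ldots,S'_K)$ be a copy of $(S_1,\ldots,S_K)$ that is independent of all the messages and inputs. Put $Q\triangleq\sum_{j=1}^KS'_j$ and $\tilde Y\triangleq\D^{q-m}X_\Sigma+Q$.

Removing independent summands cannot increase entropy. Hence, for any $i\in\cO$,
\begin{align}
\bH(\tilde Y)\geq\bH\Big(\D^{q-m}X_i+\sum_{j\neq i}S'_j\Big)=\bH(Y_i)\simeq r+\xi+\zeta. \label{eq:s1}
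\end{align}
Now condition on $(V,W_{\cO})$, and add the $\kappa$ terms $\D^{q-m}X_i$, $i\in\cO$, to $Q$ one at a time. At the step for user $i$, apply \eqref{eq:kv} with $U_1=\D^{q-m}X_i$ and $U_2=\sum_{j\neq i}S'_j$, taking $U_3$ to be $S'_i$ plus the terms already added. On average, the normalized entropy increases by at most $\bH(Y_i|W_i)-\zeta=\xi$. Thus
\begin{align}
\bH(\tilde Y|W_{\cO})\leq\bH(Q)+\kappa\xi. \label{eq:s2}
\end{align}
Finally, apply \eqref{eq:kv} with $U_1=S'_1$, $U_3=S'_2$ and $U_2=\sum_{j\geq3}S'_j$. Since $\bH(U_2)\geq\sigma$, this gives $\bH(Q)\leq2\zeta-\sigma$. The lemma follows from \eqref{eq:s1}, \eqref{eq:s2} and $\bI(W_{\cO};X_\Sigma)\geq\bI(W_{\cO};\tilde Y)$.
\end{IEEEproof}

The signal $S_\Sigma$ determines all but $p$ levels of $X_\Sigma$, so $\bI(W_{\cO};X_\Sigma)\leq\bI(W_{\cO};S_\Sigma)+p$. Lemma~\ref{lem:sum} and \eqref{eq:upper} then give $2(r-p)\lesssim\rho+\zeta+(\kappa-2)\xi$. By \eqref{eq:budget} and \eqref{eq:space},
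\begin{align}
3R_0\lesssim n+2\mu+\rho+(\kappa-3)\xi. \label{eq:three}
\end{align}
If $\kappa\leq3$, this gives $3R_0\leq n+\Gamma$. If $\kappa>3$, note that \eqref{eq:resid}, $\sigma\leq\zeta$ and \eqref{eq:space} imply $2\xi\lesssim n+\mu-2R_0$. Substituting in \eqref{eq:three},
\[
\kappa R_0\lesssim\tfrac{\kappa-1}2\,n+\tfrac{\kappa+1}2\,\mu+\rho\leq\tfrac{\kappa-1}2\,n+\Gamma .
\]
In both cases, $R_0\leq F_3$.

\subsection{The bounds $F_4$ and $F_5$:}
These bounds use a partition of the levels, as do the $2$-user bounds in \cite{mm16,chen}. Let $A_i\triangleq X_i^{[\nu]}$. Let $\beta\triangleq\bH(S_i|A_i,Y_i^{[n]})$ if $\alpha<1$, and $\beta\triangleq0$ if $\alpha>1$.

\begin{lemma}\label{lem:top}
$\bH(W_i|A_i)\lesssim p-\beta$ and $\bH(A_\Sigma|Y_{\cT},A_1)\leq\beta$.
\end{lemma}
\begin{IEEEproof}
The pair sums and $A_1$ determine $A_{\cT}$. For the second claim, it is therefore enough to recover $\sum_{j\neq1}A_j$.

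If $\alpha>1$, then $\nu=m$ and $A_i$ is equivalent to $\D^{q-m}X_i$. The first claim follows from \eqref{eq:fano}. The second holds because $(A_1,Y_1)$ determines $Z_1=\sum_{j\neq1}X_j$.

If $\alpha<1$, then $Y_i^{[n]}=X_i^{[n]}+Z_i^{[n]}$, where $Z_i^{[n]}$ is equivalent to $\sum_{j\neq i}A_j$. So $(S_1,Y_1)$ determines $\sum_{j\neq1}A_j$, and the second claim follows from $\bH(S_1|Y_{\cT},A_1)\leq\beta$. For the first claim, fix $j\neq i$. Then
\begin{align*}
\bH(W_i|A_i)&\lesssim\bI(X_i;Y_i|A_i)=\bI(S_i;Y_i^{[n]}|A_i)+\bI(X_i;Y_i|Y_i^{[n]},A_i)\\
&\leq\bH(S_i|A_i)-\beta+p-\bH(Z_i|Z_i^{[n]})\\
&\leq\bH(S_i|A_i)-\beta+p-\bH(S_j|A_j)=p-\beta .
\end{align*}
The second line uses the fact that $Y_i$ has $p$ levels below the top $n$. The third conditions on all the inputs other than $X_j$, and then uses symmetry.
\end{IEEEproof}

Put $\eta\triangleq\bH(A_i)\leq\nu$, $\tau\triangleq\bH(A_i|W_i)$ and $\tau_\Sigma\triangleq\bH(A_\Sigma|W_{\cO})\leq\kappa\tau$. Also put $\delta\triangleq\bH(A_\Sigma|Y_{\cT},W_{\cT})-\beta$. Lemma~\ref{lem:top} gives
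\begin{align}
r-p\lesssim\eta-\tau-\beta,\qquad\delta\leq\bH(A_1|Y_{\cT},W_{\cT}). \label{eq:single}
\end{align}
Since $\bH(A_\Sigma)\geq\eta$, \eqref{eq:leak} gives $\eta-\tau_\Sigma\leq\bI(W_{\cO};A_\Sigma)\lesssim\rho+\delta+\beta$. Multiply the first inequality in \eqref{eq:single} by $\kappa$, and use this bound on one copy of $\eta$. As $\beta\geq0$,
\begin{align}
\kappa(r-p)\lesssim(\kappa-1)\nu+\rho+\Delta,\qquad\Delta\triangleq\delta+\tau_\Sigma-\kappa\tau\leq\delta. \label{eq:kappa}
\end{align}

\textit{Case 1 ($t\geq2$ and $\kappa\geq2$):} Let $\tau_2\triangleq\bH(A_1+A_2|W_1,W_2)$. The coalition knows $A_1+A_2$, so
\[
\delta\leq\bH(A_1|A_1+A_2,W_1,W_2)=2\tau-\tau_2 .
\]
By symmetry, the sum over two users of $\cO$ also has conditional entropy $\tau_2$. Hence $\tau_\Sigma\leq\tau_2+(\kappa-2)\tau$, and $\Delta\leq0$.

\textit{Case 2 ($\alpha<1$ or $t$ odd):} If $\alpha<1$, then $Y_1^{[d]}=X_1^{[d]}$, and \eqref{eq:single} gives $\delta\leq(\nu-d)^+=\omega$. If $\alpha>1$, then $Y_1^{[d]}=\sum_{j\neq1}X_j^{[d]}$. For odd $t$, the sum $X_2+\cdots+X_t$ is a sum of pair sums, so the coalition knows $X_\Sigma^{[d]}$. At most $\omega$ levels of $A_\Sigma$ remain unknown, and again $\delta\leq\omega$. Hence $\Delta\leq\omega$.

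If neither case applies, then $\alpha>1$, $t$ is even and $\kappa=1$, which is the setting of Theorem~\ref{th:odd}. Outside that setting $\Delta\leq\chi\omega$, and \eqref{eq:budget} and \eqref{eq:kappa} give $R_0\leq F_5$.

Finally, \eqref{eq:kappa} with $t=1$ gives $(K-1)(r-p)\lesssim(K-2)\nu+\rho+\omega$. Adding $r-p\lesssim\nu$ from \eqref{eq:single} and using \eqref{eq:budget} gives $R_0\leq F_4$. This completes the proof of Theorem~\ref{th:main}.

\subsection{Odd number of users with $\alpha>1$:}
Let $t=K-1$. Here $p=0$, $\nu=m$ and $S_i=X_i$. The bound $F'_2$ equals $F_3$, which was proved for all parameters.

Let $E\triangleq(Y_1^{[d]},\ldots,Y_K^{[d]})$. Since $Y_i^{[d]}=\sum_{j\neq i}X_j^{[d]}$ and $K$ is odd, the components of $E$ sum to zero. Any $K-1$ outputs therefore determine $E$. By independence of the messages, secrecy and Fano's inequality,
\begin{align}
I(W_1,\ldots,W_K;E)\leq\sum_iI\big(W_i;E,(W_j)_{j\neq i}\big)=o(N). \label{eq:E}
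\end{align}
Also, $E$ determines $X_j^{[d]}+X_l^{[d]}$ for all $j,l$.

Let $\sigma'\triangleq\bH(X_j|X_j^{[d]})$. By \eqref{eq:E},
\[
R\simeq\tfrac1NI(W_i;Y_i|E)\leq m-\tfrac1NH(Y_i|E,W_i).
\]
Fix $j\neq i$, and condition the last entropy further on $V$, on $X_j^{[d]}$ and on all the inputs other than $X_j$. These determine $E$ and make $Y_i$ equivalent to $X_j$. It follows that
\begin{align}
R+\sigma'\lesssim m, \label{eq:sigmap}
\end{align}
and in particular $R\leq F'_1$.

Let $\Omega\triangleq(V,A_{\cT})$. By Lemma~\ref{lem:top}, $H(W_{\cT}|\Omega)=o(N)$. The same lemma shows that $(\Omega,Y_{\cT})$ determines $A_K$, and hence that $H(W_K|\Omega,Y_{\cT})=o(N)$. By \eqref{eq:E} and secrecy, and because $E$ is a function of $Y_{\cT}$,
\begin{align*}
NKR&=H(W_{\cT}|E)+H(W_K|Y_{\cT},W_{\cT})+o(N)\\
&\leq I(W_{\cT};\Omega|E)+H(\Omega|E,W_{\cT})+o(N)=H(\Omega|E)+o(N).
\end{align*}
Thus $KR\lesssim\Gamma+\bH(A_{\cT}|E)$, and the last term can be bounded in two ways. Given $E$ and $A_1$, the top $\min\{m,d\}$ levels of every $A_j$ are known. So $\bH(A_{\cT}|E)\leq m+(K-2)\omega$, which gives $R\leq F'_4$. Similarly, $E$ and $X_1$ determine every $X_j^{[d]}$. By \eqref{eq:space} and \eqref{eq:sigmap},
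\[
\bH(A_{\cT}|E)\leq\bH(X_{\cT}|E)\leq\sigma+(K-2)\sigma'\lesssim(n-R)+(K-2)(m-R).
\]
This gives $R\leq F'_3$ and completes the proof of Theorem~\ref{th:odd}.

\section{Discussion}
\subsection{Numerical Examples}
Let $m=6$, $n=5$ and $K=6$. For $C\leq\frac5{12}$, the capacity is $3+\frac65C$ when $t=1$, $\frac{23}8+\frac32C$ when $t=2$, and $\frac83+2C$ when $t\geq3$. The three lines meet at $C=\frac5{12}$. For larger $C$, the capacity is $\min\{\frac{36+6C}{11},6\}$ for every $t$.

Next, let $m=1$, $n=2$ and $t=K-1$. Without cooperation, $C_S=0$ for even $K$, whereas $C_S=\frac1K$ for odd $K$. For large $C$ the order is reversed, with $C_S=2$ for even $K$ and $C_S=1$ for odd $K$. This dependence on parity comes from the modulo-$2$ addition in \eqref{eq:model}.

For comparison with \cite{mm13,mm16}, let $K=2$. At $(m,n,C)=(6,4,1)$, $(6,5,1)$ and $(2,4,2)$, the schemes given there achieve $3$, $3$ and $\frac52$, while \eqref{eq:main} gives $4$, $\frac{10}3$ and $\frac83$. For $K=2$, the bound $F_2=F_3$, and the bound $F_5$ when $\alpha>1$, are those of \cite{mm16}. Setting $C=0$ recovers the result of \cite{gtj,chen}.

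\subsection{Further Remarks}\label{sec:remarks}
\begin{enumerate}
\item Suppose that $K$ is even or $\alpha<1$. Once $C\geq\min\{\nu,n/2\}/K$, the optimal scheme does not use Scheme~1, and $C_S$ does not depend on $t$. A cooperative rate of order $1/K$ therefore removes the whole cost of collusion.
\item For $C=0$, $t=1$, $K\geq4$ and $\frac23\leq\alpha\leq2$ with $\alpha\neq1$, the capacity is $p+\frac{K-2}{2K-2}\,n$. On the interfering levels, the fraction achieved in \cite{koyluoglu} is thus optimal, and the fraction $\frac{K-1}{2K-1}$ available with generic gains \cite{xu} cannot be reached. More generally, $F_3<F_2$ at $C=0$ whenever $K\geq3$ and $n>0$.
\item Two cases are not settled here. The first is odd $K$ with $\alpha>1$, $t\leq K-2$ and $C>0$. The second is the range \eqref{eq:exception}, which requires $\frac23<\alpha<\frac34$ or $\frac32<\alpha<2$. In both, Sec.~\ref{sec:outer} shows that the right side of \eqref{eq:main} is an outer bound, but its tightness is not claimed.
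\end{enumerate}

\section{Conclusions}
The symmetric secrecy capacity of the binary $K$-user SLDIC with broadcast transmitter cooperation was obtained for all parameters when $t=K-1$, and for smaller coalitions outside the two cases listed above. The optimal schemes split the channel into chains, and combine mutual masking, jamming, shared random bits and interference cancelation. The converse relates the information revealed by a sum of inputs to the signal space that the users spend on randomness. The remaining cases for odd $K$, separate cooperative links between pairs of transmitters, and the Gaussian channel are natural next problems.

\end{document}
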